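\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of three-dimensional Gaussian fluctuations for the non-commutative random walk on $U(\so_{N+1})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhou's central limit theorem for the non-commutative random walk on $U(\so_{N+1})$ associated with random surface growth with a reflecting wall. When levels and times grow linearly, the centred and rescaled power sums, transported to the earliest time by the Markov operator, converge in joint moments to a Gaussian vector. Space-like and time-like paths are treated together. The proof uses a four-term recurrence, the Murnaghan--Nakayama rule and one triangular linear system. The covariance formula of the original statement holds when the state is taken at the earlier of the two times involved. It can fail otherwise, and we give the covariance in all cases.
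\end{abstract}

\section{Introduction}

Interlacing particle systems provide growth models in the Anisotropic Kardar--Parisi--Zhang class whose fluctuations can be computed. In the model of Borodin and Ferrari \cite{BF}, the height function has Gaussian free field fluctuations along space-like paths, on which later observations are made at lower levels. Borodin and Bufetov \cite{BB} described the fluctuations at a fixed time through central elements of $U(\mathfrak{gl}_N)$. Kuan \cite{KuanTime} then used a non-commutative random walk on this algebra to obtain a Gaussian limit also along time-like paths, on which later observations are made at higher levels.

For the orthogonal groups, the corresponding model is the growth with a reflecting wall of Borodin and Kuan \cite{BK}. Its fluctuations at a fixed time were found in \cite{KuanGFF}. Zhou \cite{Zhou} constructed the associated random walk on $U(\so_{N+1})$, and the main theorem of that paper, Theorem 5.1, is a central limit theorem for this walk along both kinds of paths. The proof there goes through the particle system. It computes a multi-time correlation kernel, extends the Gaussian free field asymptotics of \cite{KuanGFF}, integrates the Green's function over the liquid region, and estimates the growth of products of central elements.

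In this paper, we prove the theorem directly from the definition of the walk. There are two steps. First, the centred power sums act on symmetric functions, and in the limit they become linear combinations of creation and annihilation operators. This gives Wick's formula and the covariance at once. Second, the same limit, inserted in a triangular linear system, shows that the Markov operator is asymptotically linear on power sums. From representation theory we need only the Harish-Chandra isomorphism, the Weyl character formula and the character expansion of smooth class functions. No correlation kernel, limit shape or steepest descent analysis is used. One point in the statement of \cite[Theorem 5.1]{Zhou} has to be corrected: its covariance formula requires the state to be taken at the earlier of the two times. Remark \ref{rem:correction} gives a counterexample otherwise, and Theorem \ref{thm:main} covers all cases.

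Several of the ideas are known. Radial parts of central elements were used by Bufetov and Gorin to prove laws of large numbers for all classical groups \cite{BG1} and multi-level central limit theorems for the unitary groups \cite{BG2}. Breuer and Duits \cite{BD}, and Duits \cite{Duits} for several times, showed that the fluctuations of $n$-particle biorthogonal ensembles are governed by recurrence coefficients with index near $n$; the bilinear form \eqref{eq:B} appears in their results. Orthogonal characters were expanded in Schur functions of $z_j+z_j^{-1}-2$ in \cite{OO}. Our creation and annihilation operators are those of the boson--fermion correspondence (see e.g. \cite{Ok}), and operators on symmetric functions were used to prove central limit theorems in \cite{Huang,Moll}. The plan of reaching time-like paths by linearizing the Markov operator is due to Kuan \cite{KuanTime} and is followed in \cite{Zhou}. Our contribution is to derive both the Gaussian limit and this linearization from a single operator limit, Lemma \ref{lem:limit}.

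\textbf{Outline of the paper.} Section 2 collects the standard facts that we use. Section 3 defines the walk and proves the two lemmas. Section 4 states the theorem and deduces it from them.

\section{Preliminaries}

\subsection{Representation theory}

For $N\ge1$ write $N+1=2n+\epsilon$ with $\epsilon\in\{0,1\}$. We embed $SO(N)$ in $SO(N+1)$ as the stabilizer of the last basis vector. The complex enveloping algebras $U(\so_{N+1})$ then form an increasing chain, so their centres commute with each other. We let $U(\so_{N+1})$ act on smooth functions by left-invariant differential operators:
\[
(F\psi)(O)=\frac{d}{ds}\psi(Oe^{sF})\Big|_{s=0}\qquad\text{for real skew-symmetric }F.
\]
For $M\le N$, the action of $U(\so_{M+1})$ commutes with restriction of functions from $SO(N+1)$ to $SO(M+1)$.

A central element acts on the irreducible representation with highest weight $\lambda$ by a scalar, which is a polynomial in
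\[
l_j=\lambda_j+n-j+\epsilon/2,\qquad 1\le j\le n.
\]
The Harish-Chandra isomorphism (see e.g. \cite[Chapter V]{Knapp}) identifies the centre in this way with the algebra of polynomials invariant under the Weyl group, and it preserves degrees. That algebra is generated by the symmetric polynomials in $l_1^2,\dots,l_n^2$, together with $l_1\cdots l_n$ if $\epsilon=0$. Let $\Phi_{2k}^{N+1}$ be the central element with eigenvalue
\[
2\left(l_1^{2k}+\dots+l_n^{2k}\right).
\]
These are the elements that \cite{Zhou} takes from \cite[Chapter 7]{Molev}, where the $l_j$ are listed in reverse order and with opposite signs. If $n>2k$, the generator $l_1\cdots l_n$ cannot occur in degree at most $2k$. Hence in that case
\begin{equation}\label{eq:span}
\text{the products }\prod_i\Phi^{N+1}_{2\mu_i}\text{ with }|\mu|\le k\text{ span the central elements of degree}\le 2k.
\end{equation}
Here $\mu$ runs over partitions, including the empty one, and $|\mu|=\sum_i\mu_i$.

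On the maximal torus, write the eigenvalues of $O$ as $e^{\pm\ii\theta_1},\dots,e^{\pm\ii\theta_n}$, with an additional $1$ if $\epsilon=1$. Put
\[
v_j=\cos\theta_j-1,\qquad D=\prod_{j}\left(\sin\frac{\theta_j}{2}\right)^{\epsilon}\ \prod_{i<j}(v_i-v_j).
\]
Up to a constant, $D$ is the Weyl denominator. By the Weyl character formula, $D\chi^\lambda$ is a linear combination of the functions $\exp(\ii\sum_j\pm l_{\pi(j)}\theta_j)$, where $\chi^\lambda$ is the irreducible character and $\pi$ is a permutation. Therefore
\begin{equation}\label{eq:radial}
D\cdot\tfrac12\Phi_{2k}^{N+1}\psi=\sum_{j=1}^n\left(-\partial_{\theta_j}^2\right)^k(D\psi)
\end{equation}
on the torus when $\psi=\chi^\lambda$. The character expansion of a smooth class function converges with all derivatives. So for every smooth class function $\psi$, the function $\Phi_{2k}^{N+1}\psi$ is a class function and satisfies \eqref{eq:radial}.

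\subsection{Symmetric functions}

Let $\Lambda=\mathbb C[p_1,p_2,\dots]$ be the algebra of symmetric functions \cite[Chapter I]{Mac}, where the power sum $p_d$ has degree $d$. For a partition $\mu$, let $\ell(\mu)$ be its length and $p_\mu=\prod_ip_{\mu_i}$. We write $g_L\to g$ in $\Lambda$ if the degrees of the $g_L$ are bounded and their coefficients converge to those of $g$.

We regard $g\in\Lambda$ as the class function $g(v_1,\dots,v_n)$ on each group $SO(N+1)$. Since
\[
p_d(O)=\frac12\Tr\left[\left(\frac{O+O^{-1}}2-I\right)^d\right],
\]
these functions are smooth and compatible with restriction. The value $g(I)$ is the constant term of $g$.

Let $h_m$ be the complete symmetric functions, with $h_0=1$ and $h_m=0$ for $m<0$. For a finitely supported integer sequence $\gamma$, set $s_\gamma=\det[h_{\gamma_i-i+j}]$, the determinant being of any size that covers the support of $\gamma$. This function is homogeneous of degree $\sum_i\gamma_i$, and the Schur functions $s_\mu$, indexed by partitions, form a basis of $\Lambda$. If $\gamma$ is supported in $\{1,\dots,n\}$ and all $\gamma_j+n-j$ are non-negative, the Jacobi--Trudi identity \cite[I.3]{Mac} gives
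\begin{equation}\label{eq:alt}
s_\gamma(v_1,\dots,v_n)\prod_{i<j}(v_i-v_j)=\det\left[v_i^{\gamma_j+n-j}\right]_{i,j=1}^n.
\end{equation}
If instead $\gamma_j+n-j<0$ for some $j\le n$, then $s_\gamma=0$.

For $d\ge1$, let $\alpha_d$ be multiplication by $p_d$ and let $\alpha_{-d}=d\,\partial/\partial p_d$. With $e_j$ the $j$-th unit sequence, the Murnaghan--Nakayama rule takes the form
\begin{equation}\label{eq:MN}
\alpha_ds_\mu=\sum_{j\ge1}s_{\mu+de_j}\quad(d\ne0),\qquad\text{where } s_{\mu+de_j}=0\text{ for }j>\ell(\mu)+|d|.
\end{equation}
Indeed, for $d>0$ multiply \eqref{eq:alt} by $\sum_iv_i^d$, with $n$ large. For $d<0$, apply the derivation $\alpha_d$ to $\det[h_{\mu_i-i+j}]$ row by row, using $\alpha_dh_m=h_{m+d}$. If $j>\ell(\mu)+|d|$, the $j\times j$ determinant for $s_{\mu+de_j}$ has equal rows $j-d$ and $j$ when $d>0$, and a zero last row when $d<0$.

For a Laurent polynomial $q(v)$, write $q[v^d]$ for its coefficients and define
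\[
A[q]=\sum_{d\ne0}q[v^d]\,\alpha_d .
\]
For two Laurent polynomials, put
\begin{equation}\label{eq:B}
B(q,\tilde q)=\sum_{d\ge1}d\;q[v^d]\,\tilde q[v^{-d}]=\frac1{(2\pi\ii)^2}\iint_{|v|>|u|}\frac{q(v)\tilde q(u)}{(v-u)^2}\,dv\,du .
\end{equation}
All contours in this paper are positively oriented circles centred at $0$. The second equality follows from $(v-u)^{-2}=\sum_{d\ge1}d\,u^{d-1}v^{-d-1}$.

\section{The non-commutative random walk and its asymptotics}

As in \cite{KuanTime,Zhou}, define for $t\ge0$ and $Y\in U(\so_{N+1})$
\[
\kappa_t(O)=e^{t\Tr(O-I)},\qquad\langle Y\rangle_t=(Y\kappa_t)(I),\qquad P_t=(\mathrm{id}\otimes\langle\cdot\rangle_t)\circ\Delta,
\]
where $\Delta$ is the coproduct, $\Delta F=F\otimes1+1\otimes F$. These definitions are compatible with the inclusions of the algebras, and $\kappa_{t/2}=e^{tp_1}$. The coproduct expresses the Leibniz rule, so for every smooth $\psi$
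\begin{equation}\label{eq:Leibniz}
\big((P_tY)\psi\big)(I)=\big(Y(\psi\kappa_t)\big)(I).
\end{equation}
In particular, $\langle P_tY\rangle_s=\langle Y\rangle_{s+t}$. The operator $P_t$ fixes $1$ and does not raise degrees. It commutes with the adjoint action because $\kappa_t$ is a class function, so it preserves the centre.

The function $\kappa_t$ is a series in the characters $(\Tr O)^m$ with non-negative coefficients. Thus $\langle\cdot\rangle_t$ is a state, that is, $\langle 1\rangle_t=1$ and $\langle Y^*Y\rangle_t\ge0$, where $F^*=-F$ for real skew-symmetric $F$. The elements $\Phi_{2k}^{N+1}$ have real eigenvalues and so are self-adjoint, and $P_t$ commutes with $*$.

Let $L$ be a large parameter. For $k\ge1$, $\eta>0$ and $\tau\ge0$, set
\[
X_k^{\eta,\tau}=\frac{\Phi_{2k}^{\lfloor\eta L\rfloor+1}-\big\langle\Phi_{2k}^{\lfloor\eta L\rfloor+1}\big\rangle_{\tau L/2}}{2L^{2k}},
\qquad
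f_{\eta,\tau}(v)=\frac{(v+2)(\eta/2+\tau v)^2}{v}.
\]
In the rest of this section $k,\eta,\tau$ are fixed, and we abbreviate $N=\lfloor\eta L\rfloor$, $t=\tau L$ and $f=f_{\eta,\tau}$.

\subsection{The action of central elements}

\begin{Lemma}\label{lem:limit}
Suppose $g_L\to g$ in $\Lambda$. Then there are $\tilde g_L\to A[f^k]g$ in $\Lambda$ such that, for large $L$,
\[
X_k^{\eta,\tau}\left(e^{tp_1}g_L\right)=e^{tp_1}\tilde g_L\qquad\text{on }SO(N+1).
\]
\end{Lemma}

\begin{proof}
By linearity, we may take $g_L=s_\mu$ for a fixed partition $\mu$, and $L$ so large that $n\ge\ell(\mu)+2k$.

We begin with one variable. For $m\ge0$ let
\[
w_m(\theta)=\left(\sin\frac\theta2\right)^{\epsilon}v^me^{tv},\qquad v=\cos\theta-1=-2\sin^2\frac\theta2 .
\]
Where $v\ne0$, this is locally a constant multiple of $|v|^xe^{tv}$ with $x=m+\epsilon/2$. Since $-\partial_\theta^2=v(v+2)\partial_v^2+(v+1)\partial_v$, we find
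\begin{equation}\label{eq:rec}
-\partial_\theta^2w_m=\left(\frac{(v+2)(x+tv)^2}{v}+t(v+1)-\frac xv\right)w_m .
\end{equation}
As $v^dw_m=w_{m+d}$, the right side is a linear combination of $w_{m-1},\dots,w_{m+2}$. The coefficient of $w_{m-1}$ is $x(2x-1)$, which vanishes for $m=0$, so negative indices do not arise. If $m-n$ stays bounded as $L\to\infty$, then $x/L\to\eta/2$, and the bracket in \eqref{eq:rec}, divided by $L^2$, tends to $f$ coefficientwise. Applying \eqref{eq:rec} $k$ times therefore gives
\begin{equation}\label{eq:coef}
\frac{(-\partial_\theta^2)^kw_m}{L^{2k}}=\sum_{d=-k}^{2k}a_d(m)\,w_{m+d},\qquad a_d(m)\to f^k[v^d]\ \text{ if $m-n$ stays bounded},
\end{equation}
where the numbers $a_d(m)$ depend on $L$ and vanish when $m+d<0$.

By \eqref{eq:alt}, $De^{tp_1}s_\mu=\det[w_{\mu_j+n-j}(\theta_i)]$. The operator in \eqref{eq:radial} sends this determinant to the sum of the $n$ determinants in which $(-\partial_\theta^2)^k$ is applied to a single column. Using \eqref{eq:alt} again and dividing by $D$, which is non-zero on a dense set, we obtain
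\begin{equation}\label{eq:exact}
\frac{\Phi_{2k}^{N+1}}{2L^{2k}}\left(e^{tp_1}s_\mu\right)=e^{tp_1}\sum_{j=1}^n\sum_{d=-k}^{2k}a_d(\mu_j+n-j)\,s_{\mu+de_j}.
\end{equation}
For the empty partition, evaluation at $I$ leaves only the terms with $d=0$. Hence
\[
\frac{\langle\Phi_{2k}^{N+1}\rangle_{t/2}}{2L^{2k}}=\sum_{j=1}^na_0(n-j).
\]
Subtract this constant from the operator in \eqref{eq:exact}, and drop the terms that vanish by \eqref{eq:MN}. The result is the identity of the lemma, with
\[
\tilde g_L=\sum_{j=1}^{\ell(\mu)}\big(a_0(\mu_j+n-j)-a_0(n-j)\big)s_\mu+\sum_{d\ne0}\ \sum_{j=1}^{\ell(\mu)+2k}a_d(\mu_j+n-j)\,s_{\mu+de_j}.
\]
The number of terms no longer depends on $L$. By \eqref{eq:coef} and \eqref{eq:MN}, the first sum tends to $0$ and the second to $\sum_{d\ne0}f^k[v^d]\,\alpha_ds_\mu=A[f^k]s_\mu$.
\end{proof}

\subsection{Linearizing the Markov operator}

The Laurent polynomial $f^l$ has a pole of order exactly $l$ at $0$, with $f^l[v^{-l}]=(\eta^2/2)^l$. So for $\tau'\ge\tau$ there are unique real numbers $c_{k,l}=c_{k,l}(\tau',\tau,\eta)$ such that
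\begin{equation}\label{eq:c}
f_{\eta,\tau'}^k-\sum_{l=1}^kc_{k,l}(\tau',\tau,\eta)\,f_{\eta,\tau}^l\quad\text{contains no negative powers of }v.
\end{equation}
These are the coefficients of \cite[Theorem 5.1]{Zhou}. Note that $c_{k,l}(\tau,\tau,\eta)=\delta_{kl}$.

\begin{Example}
From
\begin{equation}\label{eq:f}
f_{\eta,\tau}(v)=\frac{\eta^2}{2v}+\left(\frac{\eta^2}4+2\eta\tau\right)+(\eta\tau+2\tau^2)v+\tau^2v^2
\end{equation}
we get $c_{1,1}=c_{2,2}=1$ and $c_{2,1}=4\eta(\tau'-\tau)$.
\end{Example}

\begin{Lemma}\label{lem:linear}
Fix $\tau'\ge\tau$, and put $t'=\tau'L$ and $X_\mu=\prod_iX_{\mu_i}^{\eta,\tau}$. For large $L$,
\[
P_{\frac{t'-t}2}X_k^{\eta,\tau'}-\sum_{l=1}^kc_{k,l}(\tau',\tau,\eta)\,X_l^{\eta,\tau}=\sum_{|\mu|\le k}b_\mu(L)\,X_\mu
\]
with scalars $b_\mu(L)\to0$.
\end{Lemma}

\begin{proof}
Call the left side $R$. It is central of degree at most $2k$, so by \eqref{eq:span} it has an expansion of the stated form once $n>2k$. To find the coefficients, apply the functionals
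\[
T_\nu(Y)=\big(Y(e^{tp_1}p_\nu)\big)(I),\qquad|\nu|\le k.
\]
This gives a square linear system whose size does not depend on $L$:
\begin{equation}\label{eq:system}
\sum_{|\mu|\le k}T_\nu(X_\mu)\,b_\mu(L)=T_\nu(R).
\end{equation}

Its right side tends to zero. Indeed, by \eqref{eq:Leibniz},
\[
T_\nu\Big(P_{\frac{t'-t}2}X_k^{\eta,\tau'}\Big)=\Big(X_k^{\eta,\tau'}\big(e^{t'p_1}p_\nu\big)\Big)(I).
\]
Lemma \ref{lem:limit}, used at the times $\tau'$ and $\tau$, shows that $T_\nu(R)\to(A[q]p_\nu)(I)$, where $q$ is the polynomial in \eqref{eq:c}. The operator $A[q]$ is multiplication by a linear combination of $p_1,p_2,\dots$, so this limit is $0$.

By repeated use of Lemma \ref{lem:limit}, the matrix of \eqref{eq:system} converges to
\[
M_{\nu\mu}=\big(A[f^{\mu_1}]A[f^{\mu_2}]\cdots p_\nu\big)(I).
\]
The operator $A[f^l]$ lowers degrees by at most $l$, and its part that lowers them by exactly $l$ is $(\eta^2/2)^l\alpha_{-l}$. Thus $M_{\nu\mu}=0$ if $|\mu|<|\nu|$. If $|\mu|=|\nu|$, then
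\[
M_{\nu\mu}=(\eta^2/2)^{|\mu|}\,\alpha_{-\mu_1}\alpha_{-\mu_2}\cdots p_\nu,
\]
which is non-zero exactly when $\mu=\nu$. So $M$ is triangular with non-zero diagonal. The matrix of \eqref{eq:system} therefore has a bounded inverse for large $L$, and $b_\mu(L)\to0$.
\end{proof}

\section{Three-dimensional Gaussian fluctuations}

Fix integers $k_j\ge1$ and real numbers $\eta_j>0$, $\tau_j\ge0$ for $1\le j\le r$, with $\tau_1=\min_j\tau_j$. No ordering of the $\eta_j$ is assumed. Put $N_j=\lfloor\eta_jL\rfloor$, $t_j=\tau_jL$ and
\[
Y_j=\frac{P_{\frac{t_j-t_1}2}\Phi_{2k_j}^{N_j+1}-\Big\langle P_{\frac{t_j-t_1}2}\Phi_{2k_j}^{N_j+1}\Big\rangle_{\frac{t_1}2}}{2L^{2k_j}}
=P_{\frac{t_j-t_1}2}X_{k_j}^{\eta_j,\tau_j}.
\]
These elements are self-adjoint and commute. As in \cite{BB,KuanTime}, convergence with respect to a state means convergence of all joint moments. For $\tau_i\le\tau_j$, define
\[
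C_{ij}=\begin{cases}
\displaystyle\frac1{(2\pi\ii)^2}\iint_{|v|>|u|}\frac{f_{\eta_i,\tau_i}(v)^{k_i}\,f_{\eta_j,\tau_j}(u)^{k_j}}{(v-u)^2}\,dv\,du,&\eta_i\ge\eta_j,\\[4mm]
\displaystyle\sum_{l=1}^{k_j}\frac{c_{k_j,l}(\tau_j,\tau_i,\eta_j)}{(2\pi\ii)^2}\iint_{|v|<|u|}\frac{f_{\eta_i,\tau_i}(v)^{k_i}\,f_{\eta_j,\tau_i}(u)^{l}}{(v-u)^2}\,dv\,du,&\eta_i<\eta_j.
\end{cases}
\]
These are the space-like and time-like covariances of \cite[Theorem 5.1]{Zhou}.

\begin{Theorem}\label{thm:main}
Under these assumptions, the following hold as $L\to\infty$.
\begin{enumerate}[(1)]
\item With respect to $\langle\cdot\rangle_{t_1/2}$, the vector $(Y_1,\dots,Y_r)$ converges to a centred Gaussian vector $(\xi_1,\dots,\xi_r)$. For any pair, labelled so that $\eta_i\ge\eta_j$,
\begin{equation}\label{eq:cov}
\mathbb E[\xi_i\xi_j]=\sum_{l=1}^{k_i}c_{k_i,l}(\tau_i,\tau_1,\eta_i)\,B\big(f_{\eta_i,\tau_1}^l,\,f_{\eta_j,\tau_j}^{k_j}\big).
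\end{equation}
\item If $\tau_i=\tau_1$, then $\mathbb E[\xi_i\xi_j]=C_{ij}$ for every $j$.
\item For every pair with $\tau_i\le\tau_j$,
\[
\Big\langle X_{k_i}^{\eta_i,\tau_i}\cdot P_{\frac{t_j-t_i}2}X_{k_j}^{\eta_j,\tau_j}\Big\rangle_{\frac{t_i}2}\longrightarrow C_{ij}.
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:correction}
In \cite[Theorem 5.1]{Zhou}, the equality $\mathbb E[\xi_i\xi_j]=C_{ij}$ is stated without the condition $\tau_i=\tau_1$. In that generality it is false. Take $r=3$, all $k_j=1$, all $\eta_j=\eta$, and $\tau_1<\tau_2=\tau_3$. The element $P_t\Phi_2^{N+1}-\Phi_2^{N+1}$ is central of degree at most $1$, hence constant for $n\ge2$. So $Y_1=Y_2=Y_3$, and by \eqref{eq:B} and \eqref{eq:f},
\[
\mathbb E[\xi_2\xi_3]=C_{11}=\eta^2\tau_1^2+\tfrac12\eta^3\tau_1<\eta^2\tau_2^2+\tfrac12\eta^3\tau_2=C_{23}.
\]
The covariance computations in \cite[Section 5]{Zhou} are made for two elements, with the state at the earlier time. They correspond to part (3), which holds for all pairs.
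\end{Remark}

\subsection{Gaussian fluctuations at a fixed time}

\begin{Proposition}\label{prop:fixed}
Fix $\tau\ge0$. With respect to $\langle\cdot\rangle_{\tau L/2}$, the elements $X_k^{\eta,\tau}$, for $k\ge1$ and $\eta>0$, converge jointly to a centred Gaussian family $\zeta_k^\eta$ with
\[
\mathbb E\big[\zeta_k^\eta\zeta_{k'}^{\eta'}\big]=B\big(f_{\eta,\tau}^k,\,f_{\eta',\tau}^{k'}\big)\qquad\text{for }\eta\ge\eta'.
\]
\end{Proposition}

\begin{proof}
Consider any product $X_{k_m}^{\eta_m,\tau}\cdots X_{k_1}^{\eta_1,\tau}$, with repetitions allowed. The factors commute, so we may assume $\eta_1\ge\dots\ge\eta_m$. Put $q_a=f_{\eta_a,\tau}^{k_a}$ and $A_a=A[q_a]$. Apply the factors to $e^{\tau Lp_1}$ one at a time, starting from the right, and before each step restrict to the group of the next factor. Restriction does not change the element of $\Lambda$ that represents a function. So Lemma \ref{lem:limit} applies at every step, and evaluation at $I$ gives
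\[
\big\langle X_{k_m}^{\eta_m,\tau}\cdots X_{k_1}^{\eta_1,\tau}\big\rangle_{\tau L/2}\longrightarrow(A_m\cdots A_11)(I).
\]

Split $A_m=A_m^++A_m^-$ into the terms with $d>0$ and those with $d<0$. Then $(A_m^+g)(I)=0$ for all $g$, and $A_m^-1=0$. Moreover $[A_m^-,A_a]=B(q_a,q_m)$, because $[\alpha_{-d},\alpha_{d'}]=d\,\delta_{dd'}$. Moving $A_m^-$ to the right, we get
\[
(A_m\cdots A_11)(I)=\sum_{a<m}B(q_a,q_m)\,\big(A_{m-1}\cdots\widehat{A_a}\cdots A_11\big)(I),
\]
where the hat marks an omitted factor. This is Wick's recursion for the moments of a centred Gaussian family with the stated covariance. That covariance is real, and it is symmetric and non-negative definite as a limit of covariances of commuting self-adjoint elements in a state.
\end{proof}

\subsection{Gaussian fluctuations along space-like and time-like paths}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:linear}, each $Y_j$ is a polynomial of bounded degree in the elements $X_l^{\eta_j,\tau_1}$, $l\le k_j$, and its coefficients converge to those of a linear polynomial. By Proposition \ref{prop:fixed} with $\tau=\tau_1$, the joint moments of the $Y_j$ therefore converge to those of the centred Gaussian vector
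\[
\xi_j=\sum_{l=1}^{k_j}c_{k_j,l}(\tau_j,\tau_1,\eta_j)\,\zeta_l^{\eta_j}.
\]
Put $Q_j=\sum_lc_{k_j,l}(\tau_j,\tau_1,\eta_j)f_{\eta_j,\tau_1}^l$. For $\eta_i\ge\eta_j$ we have $\mathbb E[\xi_i\xi_j]=B(Q_i,Q_j)$. The form $B$ depends only on the negative powers in its second argument, so by \eqref{eq:c} we may replace $Q_j$ by $f_{\eta_j,\tau_j}^{k_j}$. This proves (1).

Now let $\tau_i=\tau_1$. If $\eta_i\ge\eta_j$, then \eqref{eq:cov} is the first line of the definition of $C_{ij}$, since $c_{k,l}(\tau_1,\tau_1,\eta)=\delta_{kl}$. If $\eta_i<\eta_j$, then \eqref{eq:cov} with $i$ and $j$ exchanged is the second line. This proves (2). Part (3) follows by applying (1) and (2) to the two indices $i,j$ alone.
\end{proof}

We end with a supplement to the theorem. The coefficients $c_{k,l}$ and the distinction between the two kinds of paths can be removed from the covariance, by the classical computation relating Faber polynomials to Grunsky coefficients (see e.g. \cite[Chapter 4]{Duren}).

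\begin{Proposition}
Let $K_\sigma(u,v)=-\partial_u\partial_v\log\big(1-2\sigma uv(1+\sigma(u+v+2))\big)$. In the setting of Theorem \ref{thm:main}, for all $i,j$,
\[
\mathbb E[\xi_i\xi_j]=\frac1{(2\pi\ii)^2}\oint\oint f_{\eta_i,\tau_i}(v)^{k_i}f_{\eta_j,\tau_j}(u)^{k_j}K_\sigma(u,v)\,dv\,du,\qquad\sigma=\frac{\tau_1}{\max(\eta_i,\eta_j)},
\]
where the circles are sufficiently small. For $\tau_i\le\tau_j$, the same integral with $\sigma=\tau_i/\max(\eta_i,\eta_j)$ equals $C_{ij}$.
\end{Proposition}

\begin{proof}
By symmetry assume $\eta_i\ge\eta_j$, and let $f=f_{\eta_i,\tau_1}$. From \eqref{eq:f},
\[
f(v)-f(u)=\frac{\eta_i^2}2\cdot\frac{u-v}{uv}\,\big(1-2\sigma uv(1+\sigma(u+v+2))\big).
\]
Applying $\partial_u\partial_v\log$ gives
\[
\frac{f'(u)f'(v)}{(f(v)-f(u))^2}=\frac1{(v-u)^2}-K_\sigma(u,v).
\]
Take the $v$-circle small, and the $u$-circle so much smaller that $|f(u)|>|f(v)|$ on them. Since $Q_i$ is a polynomial in $f$, the left side multiplied by $Q_i(v)$ expands in a uniformly convergent series in the derivatives $f(v)^mf'(v)$, $m\ge0$. Its integral over $v$ is therefore zero. So in $\mathbb E[\xi_i\xi_j]=B(Q_i,f_{\eta_j,\tau_j}^{k_j})$ we may replace $(v-u)^{-2}$ by $K_\sigma$. As $K_\sigma$ is holomorphic near the origin, \eqref{eq:c} then lets us replace $Q_i$ by $f_{\eta_i,\tau_i}^{k_i}$. The statement on $C_{ij}$ is the case of the two indices $i,j$ alone.
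\end{proof}

\end{document}
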